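# Matching Bounds for Time-Bounded Collaborative Filtering in Every Finite Ranking Model, under a Planted CSP Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A recommender system observes $N$ genuine users, each of whom ranks $m$ items drawn uniformly from a set of $I$ items. Fake profiles bring the total to $\rho N$. We ask how accurately an algorithm with a given running time can predict, and hence how many rankings per user it needs. We study this for fixed $m$ and $\rho$, as $I\to\infty$, in every model with finitely many item types, reports and predictions. This includes overlapping classes, noisy rankings and ordinal rankings.

To each model we attach numbers $V_2(\rho)\ge\dots\ge V_m(\rho)$ that do not involve $I$ or $N$. With $N=I^\beta$ users, $\beta>1$, and time $I^{O(I^\delta)}$, $0\le\delta<1$, the best worst-case loss is $V_t(\rho)$, where $t=\min\{m,\lfloor 2+2(\beta-1)/(1-\delta)\rfloor\}$. This holds when $2(\beta-1)/(1-\delta)$ is not an integer and $\rho>1$ avoids a countable set. The upper bound is unconditional. The lower bound is unconditional for $t=m$, and otherwise assumes the hardness of planted constraint satisfaction problems (CSPs) over finite alphabets.

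For a class with noisy binary rankings, we obtain the number of rankings needed as $\rho\to\infty$, including the leading constant. Under the same assumption it grows as $\rho^{1/k}$ in polynomial time when $k<\beta<k+\frac12$, for an integer $k\ge1$. Without a time limit it grows as $\log\rho$.

## I. INTRODUCTION

Suppose that every user of a recommender system ranks a handful of items, and that the system has to predict the missing rankings. Marbach [1] asked how many rankings per user any algorithm needs for this task. He studied classes of users that agree internally and disagree with one another on every item, and related the question to the connectivity of a random graph. When there are many more users than items, two rankings per user already connect that graph.

In applications, classes overlap, rankings are noisy, and some profiles are fabricated to influence the predictions. Connectivity then no longer settles the question. The answer can also depend on the running time of the algorithm.

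In this paper we treat the many-user case for all finite ranking models at once. We identify one obstacle to prediction. Fake profiles can be arranged so that, beyond a coarse labeling of the items, no statistic involving $t$ items of a profile reveals anything. The number of users and the running time determine the relevant value of $t$.

Our main theorem says that this is the only obstacle. An algorithm that clusters the items into boundedly many groups, and then consults a table, comes arbitrarily close to the limit that the obstacle sets. The clustering step does not use the ranking model. Conversely, an algorithm that beats this limit, in any model, solves a planted CSP below its conjectured threshold.

The results are asymptotic. The model is fixed while the number of items grows, genuine users choose their items uniformly, and the constants in the algorithm are very large.

## II. PROBLEM FORMULATION

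A *ranking model* consists of:

- an integer $m\ge2$;
- finite sets $\Sigma$ of item types, $\mathcal Y$ of reports and $\mathcal A$ of predictions;
- a distribution $Q(\cdot\mid\sigma)$ on $\mathcal Y$ for each $\sigma\in\Sigma^m$;
- a loss $\ell(a,y,\sigma_0,\sigma)\in[0,1]$, where $\sigma_0\in\Sigma$ is the type of the item to be predicted.

The entries of $Q$ and $\ell$ are rational.

The items have unknown types $x\in\Sigma^I$. For $e\in[I]^m$ we write $x_e=(x_{e_1},\dots,x_{e_m})$. Each of $N$ *genuine* users $u$ independently draws $e_u$ uniformly from $[I]^m$ and a report $y_u\sim Q(\cdot\mid x_{e_u})$. The pair $(e_u,y_u)$ is the user's *profile*.

An adversary who sees $x$ and all genuine profiles adds arbitrary profiles, up to a total of $\rho N$, and reorders the list. The algorithm knows the model, $N$ and $\rho$. It outputs a prediction $a(u,i)$ for every profile $u$ and item $i$. Its *worst-case loss* is

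$$L_I=\sup_{x,\ \text{adversary}}\ \mathbb E\Big[\frac1{NI}\sum_{u\text{ genuine}}\ \sum_{i=1}^I\ell\big(a(u,i),y_u,x_i,x_{e_u}\big)\Big].$$

Algorithms may be randomized. We keep three examples in mind.

*Latent classes.* There are $C$ classes with weights $w_c>0$, a report lists $m$ rankings from a finite scale, and

$$Q(y\mid\sigma)=\sum_{c=1}^C w_c\prod_{j=1}^mP_c(y_j\mid\sigma_j).\tag{1}$$

Taking the type of item $i$ to be the vector $(r_1(i),\dots,r_C(i))$ of its class rankings gives the classes of [1], with arbitrary overlap. The loss is the conditional expectation of the prediction error, given the report and the types.

*Ordinal rankings.* A report is an ordering of the $m$ items, or a choice of one of them.

*A single class.* Here $\Sigma=\mathcal A=\{\pm1\}$, and $x$ is the ranking vector of one class. Each ranking $y_j$ independently equals $x_{e_j}$ with probability $(1+\theta)/2$, where $0<\theta\le1$, and is flipped otherwise. The loss is $1[a\ne\sigma_0]$. Everyone outside the class is treated as fake, so nothing is assumed about the other users.

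## III. RANDOM GRAPH MODEL

We view a profile as a hyperedge on the items, marked with its report. Suppose that each item $i$ has a visible label $z_i$ in a finite set $Z$, and that label $z$ has frequency $\pi(z)>0$. For $\zeta\in Z^m$ put $\pi(\zeta)=\prod_j\pi(\zeta_j)$, and let $\mathbb E_\zeta$ denote expectation under this distribution.

If $n(y,\zeta)$ profiles have report $y$ and labels $\zeta$, the *cell* $(y,\zeta)$ has density

$$\nu(y,\zeta)=\frac{n(y,\zeta)}{N\pi(\zeta)}.\tag{2}$$

We call any triple $(Z,\pi,\nu)$ with $\nu\ge0$ a *block model*. Its *mass* is $\sum_y\mathbb E_\zeta\,\nu(y,\zeta)$. For (2), this is the number of profiles divided by $N$.

The labels need not determine the types. A *scenario* $p$ gives a distribution $p(\cdot\mid z)$ on $\Sigma$ for each label. We write $p_\zeta$ for the product of the distributions $p(\cdot\mid\zeta_j)$.

A *table* $\varphi$ gives a distribution on $\mathcal A$ for each $(y,\zeta_0,\zeta)\in\mathcal Y\times Z\times Z^m$. Its loss in scenario $p$ is

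$$R(\varphi,p)=\mathbb E\,\ell(a,y,\sigma_0,\sigma).$$

Here the pairs $(\zeta_j,\sigma_j)$, $0\le j\le m$, are independent with $\zeta_j\sim\pi$ and $\sigma_j\sim p(\cdot\mid\zeta_j)$. Given these, $y\sim Q(\cdot\mid\sigma)$ and $a\sim\varphi(y,\zeta_0,\zeta)$.

We next measure how many profiles are needed to hide a scenario. For a product distribution $P$ on $\Sigma^m$, let $Q_yP$ be the measure $\sigma\mapsto Q(y\mid\sigma)P(\sigma)$. A subscript $T\subseteq[m]$ denotes a marginal. For $2\le t\le m$, let $\kappa_t(y,P)$ be the least $\nu$ for which some measure $\mu$ on $\Sigma^m$ satisfies

$$\mu\ge Q_yP,\qquad \mu_T=\nu P_T\quad\text{for all }|T|=t.\tag{3}$$

The first condition says that $\mu$ contains the genuine profiles. The second says that any $t$ of the types look as they would without the report.

This is a linear program. We have $\mathbb E_PQ(y\mid\cdot)\le\kappa_t(y,P)\le1$. Every $\nu\ge\kappa_t(y,P)$ is feasible, since we may add a multiple of $P$ to $\mu$.

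*Definition 1:* A *disguise* consists of $(Z,\pi)$ and a finite list of scenarios $p^1,\dots,p^K$. Its *cost* at order $t$ and its *risk* are

$$\sum_y\mathbb E_\zeta\max_{\omega\le K}\kappa_t(y,p^\omega_\zeta)\qquad\text{and}\qquad\min_\varphi\frac1K\sum_{\omega=1}^KR(\varphi,p^\omega).$$

For $\rho\ge1$, let $V_t(\rho)$ be the supremum of the risk over disguises of cost at most $\rho$. For $t>m$ put $V_t=V_m$.

The quantity $V_t(\rho)$ is nondecreasing in $\rho$ and nonincreasing in $t$. Section VIII shows how to approximate it by a finite search.

## IV. MAIN RESULTS

For $t\ge2$ and $0\le\delta<1$, let

$$\beta_t(\delta)=1+(t/2-1)(1-\delta).$$

Polynomial time corresponds to $\delta=0$, where $\beta_t(0)=t/2$.

**Theorem 1:** Fix a ranking model, $t\ge2$, $\rho\ge1$ and $\eta>0$. In each of the following cases there is an algorithm with

$$\limsup_{I\to\infty}L_I\le V_t(\rho+\eta)+\eta.$$

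(a) $N\ge I^\beta$ for a fixed $\beta>\beta_t(\delta)$, and the time allowed is $I^{O(I^\delta)}\operatorname{poly}(N)$.

(b) $t=2$, $N/I\to\infty$, and the time allowed is polynomial.

(c) $N/I\to\infty$, and the time allowed is $2^{O(I)}\operatorname{poly}(N)$.

The lower bound uses the following problem. Fix a distribution $W$ on $\mathbb Z_q^r$, and draw a uniform secret $s\in\mathbb Z_q^n$. A *planted sample* consists of independent uniform indices $i_1,\dots,i_r\in[n]$ and the values $b_j=s_{i_j}+w_j$, where $w\sim W$. In a *null sample* the $b_j$ are independent and uniform. Samples are independent given $s$.

*Hypothesis 1:* Let $t\ge2$, $0\le\delta<1$ and $\beta<\beta_{t+1}(\delta)$. Suppose that $W$ has full support and is $t$-wise uniform, meaning that its marginals on at most $t$ coordinates are uniform. Then, for every algorithm running in time $n^{O(n^\delta)}$, the acceptance probabilities on $\lceil n^\beta\rceil$ planted samples and on as many null samples differ by $o(1)$.

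This is the conjectured hardness of the planted CSPs of [7], stated for finite alphabets and subexponential time. Full support supplies the noise that rules out Gaussian elimination. Lemma 8 verifies the corresponding statement for low-degree tests.

**Theorem 2:** Fix a ranking model and $1\le\rho'<\rho$.

(a) If $N\to\infty$, every algorithm has $\limsup L_I\ge V_m(\rho')$.

(b) Assume Hypothesis 1. Let $t\ge2$ and $N=\lceil I^\beta\rceil$ with $0<\beta<\beta_{t+1}(\delta)$. Then every algorithm running in time $I^{O(I^\delta)}$ has $\limsup L_I\ge V_t(\rho')$.

Both bounds hold for an adversary who does not see the genuine profiles.

A monotone function has at most countably many discontinuities, so the two theorems combine as follows.

**Corollary 1:** Assume Hypothesis 1. Let $N=\lceil I^\beta\rceil$ with $\beta_t(\delta)<\beta<\beta_{t+1}(\delta)$ and $t\ge2$. For every ranking model and all but countably many $\rho>1$, the infimum of $\limsup L_I$ over algorithms running in time $I^{O(I^\delta)}$ equals $V_t(\rho)$. For $t\ge m$ the hypothesis is not needed.

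In particular, under these conditions the best polynomial-time loss is a step function of $\beta$. It can change only at multiples of $1/2$.

We evaluate these limits in two cases.

**Theorem 3:** In the single-class model, fix $\theta$ and an integer $k\ge1$, and put $d=(k!\rho)^{1/k}/\theta^2$. As $\rho\to\infty$, uniformly in $m\ge2$,

$$V_{2k}(\rho)=\frac{1+o(1)}2\min\Big\{1,\frac dm\Big\},\qquad V_{2k+1}(\rho)\ge\frac{1-o(1)}2\min\Big\{1,\frac{2^{-1/k}d}m\Big\}.$$

Moreover, for all $\rho\ge1$,

$$\frac12\min\Big\{1,\frac{\ln\rho}{\theta m}\Big\}\le V_m(\rho)\le\frac{7\ln\rho}{\theta^2m}.$$

Fix a target error $\varepsilon\in(0,\frac12)$ and let $k<\beta<k+\frac12$. Under Hypothesis 1, the number of rankings per user that is necessary and sufficient in polynomial time is therefore

$$m=(1+o(1))\,\frac{(k!\rho)^{1/k}}{2\theta^2\varepsilon}\qquad(\rho\to\infty).$$

Without a time limit, $O(\log\rho)$ rankings suffice as soon as $N/I\to\infty$. For latent classes, the gap disappears as the fraction of fake profiles tends to zero.

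**Theorem 4:** For every model of the form (1) and every loss,

$$\lim_{\rho\downarrow1}V_2(\rho)=\lim_{\rho\downarrow1}V_m(\rho).$$

## V. RELATED WORK

The class model of [1] comes from Awerbuch et al. [2], where users choose interactively which items to try. Here, as in [1], the algorithm has no control over the data.

Several papers allow an adversarial majority in a specific model. Steinhardt, Valiant and Charikar [3] select good items using a number of ratings per user that is cubic in $\rho$, together with a few trusted ratings. Meister and Valiant [4] tolerate $\rho$ exponential in $m$, but use at least $I^m$ users and a few trusted ratings. For linear regression from batches, Das et al. [5] use batches of size $\tilde O(\rho)$. Diakonikolas et al. [6] reduce this to $O(k^2\rho^{6/k})$ under moment assumptions, with a number of batches whose exponent in the dimension is $O(k)$. These tasks differ from ours. We know of no earlier characterization of the optimal time-bounded loss for general models.

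Feldman, Perkins and Vempala [7] showed that $t$-wise uniformity governs statistical algorithms for Boolean planted CSPs without an adversary. The exponents $\beta_t(\delta)$ are those for refuting random CSPs [8], [9], and matching sum-of-squares lower bounds are in [10]. Corollary 1 is in the spirit of Raghavendra [11] and of Barak, Kindler and Steurer [12], where one algorithm is optimal for a whole family of optimization problems under a hardness hypothesis.

Our proofs build on several known ideas:

- Lemma 2 uses the link between refutation and Rademacher complexity from Barak and Moitra [13].
- Lemma 3 is the conditioning argument of [14]. D'Orsi and Trevisan [15] used such rounding for random hypergraphs with adversarial signs.
- Lemma 4 follows the weak regularity method of Frieze and Kannan [16], with an energy of linear growth as in Scott [17], and a filter as in [18]. Efficient regularity for expanding hypergraphs appears in [19]. Our hypergraph may be mostly adversarial.
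- Lemma 8 is a standard low-degree calculation; see [20].
- Section X uses the moment method for $t$-wise independent bits [21]. Related moment matching appears in [22].

## VI. THE HYPERGRAPH OF GENUINE USERS

In the proofs of Theorems 1 and 2 we may assume $t\le m$. Constants never depend on $I$, $N$, $x$ or the adversary. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathbb E_e$ for the average over $[I]^m$.

**Lemma 1:** Fix $Z$ and let $N/I\to\infty$. With probability $1-o(1)$, simultaneously for all labelings $z\in Z^I$, the empirical distribution of $(y_u,z_{e_u},x_{e_u})$ over genuine users is within $o(1)$ of

$$\pi(\zeta)\,p_\zeta(\sigma)\,Q(y\mid\sigma).$$

Here $p(\cdot\mid z)$ is the distribution of types among the items with label $z$. We call it the *true scenario*.

*Proof:* The displayed distribution is the expectation. Apply Hoeffding's inequality with deviation $(I/N)^{1/4}$, and take a union bound over the $|Z|^I$ labelings and the boundedly many outcomes. ■

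Fix $T\subseteq[m]$ with $|T|=t$. Introduce variables $\xi_{j,i}\in\{\pm1\}$ for $j\in T$ and $i\in[I]$, and put $\xi_e=\prod_{j\in T}\xi_{j,e_j}$.

A *pseudo-expectation* of even degree $D$ is a linear functional $\Lambda$ on polynomials of degree at most $D$, taken modulo $\xi_{j,i}^2=1$, such that $\Lambda(1)=1$ and $\Lambda(f^2)\ge0$ whenever $\deg f\le D/2$. We use three standard facts [14]:

- On any $D/2$ variables, $\Lambda$ is the expectation under an actual distribution.
- Conditioning on the values of $r$ variables, if they have positive probability, gives a pseudo-expectation of degree $D-2r$.
- Semidefinite programming maximizes $\Lambda(F)$ to any fixed additive accuracy, in time polynomial in $I^D$ and the description length of $F$.

For $D\ge2t$, define

$$\operatorname{cor}_\Lambda(e)=\Big|\Lambda(\xi_e)-\prod_{j\in T}\Lambda(\xi_{j,e_j})\Big|\le2.$$

We also use the refutation theorem of Raghavendra, Rao and Schramm [9]; for $\delta=0$ see also [8]. Fix $t$, $\delta$ and $\varepsilon>0$. Include each $t$-tuple of $n$ Boolean variables independently with a common probability, so that the expected number of tuples is at least $n^{\beta_t(\delta)}$ times a sufficiently large power of $\log n$. Give the tuples independent uniform signs. Then there is $D=O(n^\delta)$ such that, with probability $1-o(1)$, every pseudo-expectation of degree $D$ assigns value at most $\varepsilon$ to the signed average of the corresponding monomials.

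**Lemma 2:** Consider case (a) or (b) of Theorem 1, with $\delta=0$ in case (b). For every $\varepsilon>0$ there is $D=O(I^\delta)$, $D\ge2t$, such that the following holds with probability at least $1-\varepsilon$ for large $I$. For all $T$ and all $\Lambda$ of degree $D$,

$$\frac1N\sum_{u\text{ genuine}}\operatorname{cor}_\Lambda(e_u)\le\mathbb E_e\operatorname{cor}_\Lambda(e)+\varepsilon.$$

*Proof:* Fix $T$. Let $r_u$ be independent uniform signs, and put

$$S=\mathbb E\sup_\Lambda\frac1N\sum_{u\text{ genuine}}r_u\Lambda(\xi_{e_u}).$$

The product $\prod_j\Lambda(\xi_{j,e_j})$ is the expectation of $\xi_e$ under an actual product distribution. Symmetrization and the contraction inequality [23] therefore bound the expected supremum of the difference of the two averages by $4S$. This supremum is nonnegative, because a point mass gives zero. By Markov's inequality and a union bound over $T$, it suffices to make $S$ arbitrarily small.

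For $t=2$, the numbers $\Lambda(\xi_e)$ are inner products of unit vectors. Grothendieck's inequality reduces the supremum, up to a constant factor, to a maximum over $2^{2I}$ sign vectors. Hence $S=O(\sqrt{I/N})$.

In case (a), averaging over subsamples shows that $S$ is nonincreasing in $N$. We may thus assume $N=\lceil I^{\beta'}\rceil$ with $\beta_t(\delta)<\beta'<t$. Removing repetitions among the tuples $(e_{u,j})_{j\in T}$ removes $o(N)$ terms in expectation.

Given their number, the remaining tuples form a uniform subset of $[I]^t$. With probability $1-o(1)$ they can be coupled inside a random instance on the $n=tI$ variables with inclusion probability $2N/I^t$. That instance has $\Theta(N)$ tuples. By Jensen's inequality, adding terms with independent signs can only increase the expected supremum. The refutation theorem now makes $S$ as small as we wish. ■

**Lemma 3:** For every $\varepsilon>0$ there is a constant $L$ with the following property. Let $\Lambda$ have degree $D+2tL$, where $D\ge2t$. Let $F$ be a polynomial of degree at most $t$ whose coefficients have absolute sum at most $2\rho$. Then some conditioning $\Lambda'$ of $\Lambda$ on at most $tL$ variables satisfies

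$$\mathbb E_e\operatorname{cor}_{\Lambda'}(e)\le\varepsilon,\qquad\Lambda'(F)\ge\Lambda(F)-\varepsilon.$$

*Proof:* Put $\Lambda_0=\Lambda$. To obtain $\Lambda_{l+1}$, draw a uniform $e$, sample the values of $(\xi_{j,e_j})_{j\in T}$ from $\Lambda_l$, and condition on them. Let

$$\Phi_l=\mathbb E\sum_{j\in T}\frac1I\sum_i\Lambda_l(\xi_{j,i})^2\in[0,t].$$

The variance of a conditional mean of $\xi_{j,i}$ is at least the squared covariance of $\xi_{j,i}$ with any $\pm1$ function of the conditioning variables. Also, by telescoping,

$$\operatorname{cor}_{\Lambda_l}(e)\le\sum_{j\in T}\Big|\operatorname{Cov}_{\Lambda_l}\Big(\xi_{j,e_j},\prod_{j'\in T,\,j'<j}\xi_{j',e_{j'}}\Big)\Big|.$$

Since the coordinates of $e$ are independent, these two facts give

$$\mathbb E\,\mathbb E_e\operatorname{cor}_{\Lambda_l}(e)^2\le t(\Phi_{l+1}-\Phi_l).$$

For some $l<L$ this is at most $t^2/L$. Then $\Lambda_l$ fails the first requirement with probability at most $t/(\varepsilon\sqrt L)$. We also have $\mathbb E\Lambda_l(F)=\Lambda(F)$ and $|\Lambda_l(F)|\le2\rho$. For large $L$, some outcome therefore meets both requirements. ■

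## VII. CLUSTERING THE ITEMS

We now compute a labeling beyond which no $t$ positions of a profile carry appreciable information. We may discard profiles, provided that few genuine ones are lost.

**Lemma 4:** Let $\gamma>0$. In each case of Theorem 1, an algorithm with the stated running time finds a labeling with boundedly many labels and a sublist $U$ of the profiles. For large $I$, the following hold with probability at least $1-\gamma$.

(i) $U$ omits at most $\gamma N$ genuine profiles.

(ii) For all $|T|=t$ and $\tau\in\Sigma^T$, the true scenario $p$ satisfies

$$\sum_{y,\zeta}\Big|n(y,\zeta,\tau)-n(y,\zeta)\prod_{j\in T}p(\tau_j\mid\zeta_j)\Big|\le\gamma N.$$

Here $n(y,\zeta)$ counts the profiles of $U$ in the cell $(y,\zeta)$, and $n(y,\zeta,\tau)$ counts those with types $\tau$ in the positions $T$.

*Proof:* Put $B=4\rho/\gamma$. Take $\varepsilon>0$ sufficiently small in terms of $\gamma$, $\rho$ and $|\mathcal Y|$, and take $D$ and $L$ from Lemmas 2 and 3.

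*The algorithm.* Start with one label and with $U$ containing all profiles. Let $\nu$ be the current density (2). Call a cell *heavy* if $\nu>B$. For each $|T|=t$ and each function $s$ from cells to $\{-1,0,1\}$ that vanishes on heavy cells, let

$$F(\xi)=\frac1N\sum_{u\in U}s(y_u,z_{e_u})\,\xi_{e_u}-\sum_y\mathbb E_e\big[s(y,z_e)\,\nu(y,z_e)\,\xi_e\big].$$

The coefficients of $F$ have absolute sum at most $2\rho$. For each $(T,s)$, maximize $\Lambda(F)$ to within $\gamma/2$ over pseudo-expectations of degree $D+2tL$. If no value found exceeds $\gamma/2$, remove the profiles in heavy cells and stop.

Otherwise, enumerate the conditionings of Lemma 3 to find $\Lambda$ with $\Lambda(F)\ge\gamma/2-\varepsilon$ and $\mathbb E_e\operatorname{cor}_\Lambda(e)\le\varepsilon$. Take one of the following two steps, and repeat.

- *Filter.* If $\sum_{u\in U}\operatorname{cor}_\Lambda(e_u)>\gamma N/8$, remove every $u$ with $\operatorname{cor}_\Lambda(e_u)\ge\gamma/(16\rho)$.
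- *Refine.* Otherwise, at the point with coordinates $\Lambda(\xi_{j,i})$, the value of $F$ is at least $\gamma/2-\varepsilon-\gamma/8-|\mathcal Y|B\varepsilon\ge\gamma/4$. Since $F$ is multilinear, we can round one coordinate at a time to obtain a sign vector $\xi$ with $F(\xi)\ge\gamma/4$. Append $(\xi_{j,i})_{j\in T}$ to the label of each item $i$.

In case (c), we instead maximize $F$ over sign vectors by exhaustive search, and never filter.

*Number of filter steps.* The profiles below the threshold contribute at most $\gamma N/16$ to the sum, and each other profile contributes at most 2. So each filter step removes at least $\gamma N/32$ profiles, and there are at most $32\rho/\gamma$ such steps.

*Number of refinements.* Let $\psi(v)=v-\ln(1+v)$, and define the energy

$$\mathcal E=\sum_y\mathbb E_e\,\psi(\nu(y,z_e))\in[0,\rho].$$

On $[0,\infty)$ the function $\psi$ is convex, increasing and 1-Lipschitz. All removals together therefore lower $\mathcal E$ by at most $\rho$.

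Let $\nu'$ be the density after a refinement. Since $\xi_e$ is constant on the new cells, $F(\xi)=\sum_y\mathbb E_e[s(\nu'-\nu)\xi_e]$. Hence

$$\sum_y\mathbb E_e\big[|\nu'-\nu|\,1[\nu\le B]\big]\ge\gamma/4.$$

Put $v=(\nu'-\nu)/(1+\nu)>-1$. Then

$$\psi(\nu')-\psi(\nu)-\psi'(\nu)(\nu'-\nu)=v-\ln(1+v)\ge\psi(|v|).$$

The linear term has mean zero, because $\nu$ is the average of $\nu'$ over each old cell. By Jensen's inequality, $\mathcal E$ rises by at least

$$\Delta=|\mathcal Y|\,\psi\Big(\frac{\gamma}{4|\mathcal Y|(1+B)}\Big)>0.$$

There are thus at most $2\rho/\Delta$ refinements. Each multiplies the number of labels by at most $2^t$. The numbers of labels, of pairs $(T,s)$ and of steps are all bounded, which gives the running time.

*Proof of (i).* By Lemma 2, a filter step removes at most $2\varepsilon N\cdot16\rho/\gamma$ genuine profiles. The total is at most $1024\rho^2\varepsilon N/\gamma^2\le\gamma N/2$. The tuples $\zeta$ that belong to a heavy cell at the end have probability at most $\rho/B=\gamma/4$. By Lemma 1, the last step removes at most $(\gamma/4+o(1))N$ genuine profiles.

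*Proof of (ii).* At termination every $F$ is at most $\gamma$ on sign vectors, and hence on $[-1,1]^{T\times[I]}$. Substitute $\xi_{j,i}=1[x_i=\tau_j]$. On each cell that is not heavy, let $s$ be the sign of the difference in (ii). The last step empties the heavy cells and leaves the others unchanged, so (ii) follows. ■

## VIII. FROM CLUSTERS TO PREDICTIONS

Lemma 4 gives (3) only approximately and on average, whereas Definition 1 requires it exactly. The difference matters, because $\kappa_t$ can jump when the support of $P$ changes. We measure the violation by

$$\operatorname{def}_t(y,P,\nu)=\min_{\mu\ge0}\Big(\|(Q_yP-\mu)_+\|+\max_{|T|=t}\|\mu_T-\nu P_T\|\Big).$$

This is again a linear program, and

$$|\operatorname{def}_t(y,P,\nu)-\operatorname{def}_t(y,P',\nu)|\le(1+\nu)\|P-P'\|.\tag{4}$$

The *defect* of a scenario in a block model is

$$\operatorname{Def}_t(p)=\sum_y\mathbb E_\zeta\operatorname{def}_t\big(y,p_\zeta,\nu(y,\zeta)\big).$$

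**Lemma 5:** If every nonzero probability in each factor of $P$ is at least $\alpha$, then

$$\kappa_t(y,P)\le\nu+C_0\,\alpha^{-t}\operatorname{def}_t(y,P,\nu),\qquad C_0=3^m(m+1).$$

*Proof:* Take a minimizing $\mu$, and let $a$ and $b$ be the two terms of its objective. Its mass outside the support of $P$ is at most $mb$. Remove that mass, and then replace $\mu$ by $\max(\mu,Q_yP)$. Each marginal on at most $t$ coordinates is now within $(m+1)(a+b)$ of the corresponding marginal of $\nu P$.

Let $g$ be the density of $\mu$ with respect to $P$, and put $\Delta=(m+1)(a+b)\alpha^{-t}$. Then $|\mathbb E_P[g\mid\sigma_S]-\nu|\le\Delta$ for all $|S|\le t$. The Hoeffding components

$$g_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E_P[g\mid\sigma_{S'}]$$

thus satisfy $|g_S|\le2^{|S|}\Delta$ for $1\le|S|\le t$. Their sum $h$ over these $S$ satisfies $|h|\le(3^m-1)\Delta$.

The function $g-h+\max|h|$ is at least $g$. Its conditional mean given any $t$ coordinates is the constant $\mathbb E_Pg+\max|h|\le\nu+3^m\Delta$. It is therefore the density of a feasible measure in (3). ■

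**Lemma 6:** For every $\varepsilon>0$ there is $\gamma_0>0$ such that the following holds in every block model of mass at most $\rho$. If $\operatorname{Def}_t(p)\le\gamma_0$, then some scenario $\tilde p$ satisfies

$$\max_z\|\tilde p(\cdot\mid z)-p(\cdot\mid z)\|\le\varepsilon,\qquad\sum_y\mathbb E_\zeta\big(\kappa_t(y,\tilde p_\zeta)-\nu(y,\zeta)\big)_+\le\varepsilon.$$

*Proof:* Let $J=\lceil3m|\mathcal Y||\Sigma|/\varepsilon\rceil$. Take a small $\alpha_0>0$ and put $\alpha_{r+1}=\alpha_r^{t+1}$.

Each label has $|\Sigma|$ type probabilities. So for some $r<J$, the labels with a type probability in $[\alpha_{r+1},\alpha_r)$ have total frequency at most $|\Sigma|/J$. Call these labels exceptional.

Obtain $\tilde p$ by deleting all probabilities below $\alpha_r$ and renormalizing. This moves each $p(\cdot\mid z)$ by at most $2|\Sigma|\alpha_0$.

Since $\kappa_t\le1$, the tuples that contain an exceptional label contribute at most $m|\mathcal Y||\Sigma|/J\le\varepsilon/3$. All other tuples satisfy $\|\tilde p_\zeta-p_\zeta\|\le2m|\Sigma|\alpha_{r+1}$. By (4) and Lemma 5, they contribute at most

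$$C_0\alpha_r^{-t}\big(\gamma_0+2m|\Sigma|(|\mathcal Y|+\rho)\alpha_{r+1}\big)\le C_0\alpha_J^{-t}\gamma_0+2C_0m|\Sigma|(|\mathcal Y|+\rho)\alpha_0.$$

Choose first $\alpha_0$ and then $\gamma_0$ small enough. ■

The constant $\gamma_0$ does not depend on the number of labels. The same is true in the next lemma, which lets us fix $\gamma_0$ before clustering.

**Lemma 7:** For every $\eta>0$ there is $\gamma_0>0$ such that the following holds in every block model of mass at most $\rho$. For every finite nonempty set $\mathcal F$ of scenarios with $\operatorname{Def}_t\le\gamma_0$,

$$\min_\varphi\max_{p\in\mathcal F}R(\varphi,p)\le V_t(\rho+\eta)+\eta/2.$$

*Proof:* By the minimax theorem, the left side equals $\min_\varphi\mathbb E_{p\sim\lambda}R(\varphi,p)$ for some distribution $\lambda$ on $\mathcal F$. We can write

$$R(\varphi,p)=\sum_{y,a}\mathbb E_{\zeta_0,\zeta}\big[\varphi(a\mid y,\zeta_0,\zeta)\,r_p(a,y,\zeta_0,\zeta)\big],\qquad0\le r_p\le1.$$

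Draw $p^1,\dots,p^K$ independently from $\lambda$. At each argument, the average of the $r_{p^\omega}$ differs from its mean by at most $K^{-1/2}$ in expectation. Hence some draw satisfies, for all tables at once,

$$\Big|\frac1K\sum_\omega R(\varphi,p^\omega)-\mathbb E_{p\sim\lambda}R(\varphi,p)\Big|\le\frac{|\mathcal Y||\mathcal A|}{\sqrt K}.$$

Choose $K$ so that this is at most $\eta/4$.

Apply Lemma 6 to each $p^\omega$ with $\varepsilon=\min\{\eta/K,\ \eta/(4m+4)\}$. The resulting disguise has cost at most $\rho+K\varepsilon\le\rho+\eta$, so its risk is at most $V_t(\rho+\eta)$. Each $R(\varphi,p^\omega)$ has changed by at most $(m+1)\varepsilon\le\eta/4$. ■

*Proof of Theorem 1:* Take $\gamma_0$ from Lemma 7, a small $\gamma>0$ and a large integer $G$. The algorithm has three steps.

1. Run Lemma 4 and form the block model (2) of $U$.
2. Let $\mathcal F$ consist of the scenarios of defect at most $\gamma_0$ whose probabilities are multiples of $1/G$. If $\mathcal F$ is empty, predict arbitrarily.
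3. Find a table $\varphi$ that minimizes $\max_{p\in\mathcal F}R(\varphi,p)$, and draw $a(u,i)$ from $\varphi(y_u,z_i,z_{e_u})$ for every profile $u$.

The last two steps solve boundedly many linear programs of bounded size.

Suppose that the conclusions of Lemmas 1 and 4 hold, and let $p$ be the true scenario. In the cell $(y,\zeta)$, let $\mu(\sigma)$ be the number of profiles of $U$ with types $\sigma$, divided by $N\pi(\zeta)$. Lemma 1 and Lemma 4(i) bound the first term of the defect, and Lemma 4(ii) bounds the second. This gives

$$\operatorname{Def}_t(p)\le\gamma+o(1)+2^m|\Sigma|^m\gamma.$$

By (4), for small $\gamma$ and large $G$ there is $p'\in\mathcal F$ with $|R(\varphi,p)-R(\varphi,p')|\le\eta/4$. By Lemma 1, the average loss of the genuine users is $R(\varphi,p)+o(1)$. By Lemma 7, this is at most $V_t(\rho+\eta)+3\eta/4+o(1)$. The failure probability adds at most $\gamma+o(1)$. ■

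*Remark:* The same steps approximate $V_t$ by a finite search. Given a disguise, put $\nu=\max_\omega\kappa_t$. Keep $K$ scenarios as in Lemma 7 and round them to multiples of $1/G$. Merge the labels on which all $K$ rounded scenarios agree, averaging $\nu$. Merging does not lower the risk. It does not raise the defects either, because $\operatorname{def}_t$ is convex in $\nu$. Finally apply Lemma 6 and round $\pi$. A search over disguises of bounded description length thus finds a number between $V_t(\rho)-\eta$ and $V_t(\rho+\eta)$.

## IX. THE LOWER BOUND

*Proof of Theorem 2:* For part (a) take $t=m$. Fix an algorithm and a disguise of cost at most $\rho'$. We show that $\limsup L_I$ is at least the risk of this disguise.

*The planted distribution.* By (4) and Lemma 5, a small change of $P$ that keeps its support changes $\kappa_t(y,P)$ only slightly. At an arbitrarily small change in the risk, we may therefore assume that $\pi$ and all scenarios are rational and that the cost is below $\rho$. Choose rational numbers $\nu(y,\zeta)>\max_\omega\kappa_t(y,p^\omega_\zeta)$ with mass $\rho_1\in(1,\rho)$.

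For each $\omega$ and each cell, (3) has a solution with this value of $\nu$ whose density $g^\omega_{y,\zeta}$ with respect to $p^\omega_\zeta$ is strictly positive. Choose $q$ and maps $f^\omega_z:\mathbb Z_q\to\Sigma$ that send the uniform distribution to $p^\omega(\cdot\mid z)$. Then

$$W^\omega_{y,\zeta}(w)=\frac{g^\omega_{y,\zeta}\big(f^\omega_{\zeta_1}(w_1),\dots,f^\omega_{\zeta_m}(w_m)\big)}{q^m\,\nu(y,\zeta)}$$

is a $t$-wise uniform distribution on $\mathbb Z_q^m$ with full support. The product $W^\omega$ of these distributions over all cells has the same two properties. It has one block of $m$ coordinates for each cell.

*From samples to profiles.* Choose $H$ and a map $z:[H]\to Z$ with frequencies $\pi$. The items are the triples $(h,i,b)\in[H]\times[n]\times\mathbb Z_q$, so $I=Hnq$. Such an item has label $z(h)$. In scenario $\omega$ with secret $s$, its type is $f^\omega_{z(h)}(b-s_i)$.

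Convert a sample to a profile as follows. Choose a cell $(y,\zeta)$ with probability $\pi(\zeta)\nu(y,\zeta)/\rho_1$. Read the pairs $(i_j,b_j)$ from the block of that cell, and choose each $h_j$ uniformly subject to $z(h_j)=\zeta_j$. Output the items $e_j=(h_j,i_j,b_j)$ and the report $y$. This conversion uses neither $s$ nor $\omega$.

A sample planted with $W^\omega$ yields the profile $(e,y)$ with probability

$$\frac{g^\omega_{y,\zeta}(x_e)}{\rho_1I^m}\ge\frac{Q(y\mid x_e)}{\rho_1I^m}.$$

This law is a mixture of the genuine law, with weight $1/\rho_1$, and a residual law.

*The adversary.* Let $M=\lfloor\rho N\rfloor$. The adversary draws $G\sim\operatorname{Bin}(M-1,1/\rho_1)$ and adds $(G-N+1)_+$ profiles from the genuine law. It fills the list up to $M$ from the residual law, and shuffles uniformly.

Since $\rho_1<\rho$, we have $G\ge N-1$ with probability $1-o(1)$. The genuine users are exchangeable. Up to $o(1)$, the expected loss is therefore that of one genuine profile inserted at a uniform position among $M-1$ converted samples.

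*The predictions are nearly independent of the secret.* For $v=(e,y,i_0,a)$, insert the profile $(e,y)$ in this way. Let $A_s(v)$ be the probability that the algorithm predicts $a$ for this profile and item $i_0$, when the samples are planted with secret $s$. Let $A_\circ(v)$ be the same probability for null samples. It does not depend on $\omega$. We claim that, for each $\omega$ and for uniform $s$ and $v$,

$$\mathbb E\big(A_s(v)-A_\circ(v)\big)^2\to0.\tag{5}$$

If $t=m$, then $W^\omega$ is uniform and $A_s=A_\circ$.

Otherwise consider the following test on $2(M-1)$ samples. Draw $v$ and run the experiment on each half of the samples. Let $X_1$ and $X_2$ indicate whether the prediction is $a$. Obtain $X_3$ and $X_4$ in the same way from two sets of freshly generated null samples. Accept with probability

$$\tfrac12+\tfrac12(X_1-X_3)(X_2-X_4).$$

The test accepts null input with probability $1/2$. On planted input its acceptance probability exceeds $1/2$ by half the left side of (5). It uses $O(n^\beta)$ samples and time $n^{O(n^\delta)}$. Hypothesis 1, applied with a slightly larger $\beta$, gives (5).

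*The loss.* Averaged over $s$, the loss of the inserted user is

$$\mathbb E_{s,e,i_0}\sum_{y,a}Q(y\mid x_e)\,\ell(a,y,x_{i_0},x_e)\,A_s(e,y,i_0,a).$$

By (5), replacing $A_s$ with $A_\circ$ changes this by $o(1)$. With probability $1-O(1/n)$, the $m+1$ items involve distinct coordinates of $s$. Given such items, their types are independent, with the distributions that $p^\omega$ assigns to their labels.

Let $\varphi$ be the table obtained by averaging $A_\circ$ over the items with given labels. The loss is then $R(\varphi,p^\omega)+o(1)$. The table is the same for every $\omega$, so the average over $\omega$ is at least the risk of the disguise, minus $o(1)$. Some choice of $\omega$ and $s$ attains at least this average. ■

The following lemma supports Hypothesis 1 and is not used elsewhere.

**Lemma 8:** For $W$, $\beta$ and $\delta$ as in Hypothesis 1, there is $\varepsilon>0$ with the following property. If $f$ is a sum of functions that each depend on at most $D=\lfloor n^{\delta+\varepsilon}\rfloor$ of the $M=\lceil n^\beta\rceil$ samples, then

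$$(\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f)^2\le o(1)\operatorname{Var}_{\rm null}f.$$

*Proof:* Let $\mathcal L_s$ be the likelihood ratio of one sample given $s$, and put $\Psi=\mathbb E_{\rm null}[\mathcal L_s\mathcal L_{s'}]-1$ for independent secrets $s,s'$. Expand the likelihood ratio of all samples into products of the centered factors $\mathcal L_s-1$. Products over different sets of samples are orthogonal. By the Cauchy–Schwarz inequality, it suffices to show that $\sum_{l=1}^D\binom Ml\mathbb E\Psi^l\to0$.

In terms of the characters of $\mathbb Z_q^r$,

$$\Psi=\sum_{\chi\ne1}|\mathbb E_W\chi|^2\prod_{j=1}^r\frac1n\sum_i\chi_j(s_i-s'_i).$$

Each nonzero term has at least $t+1$ nontrivial factors. Each such factor is an average of $n$ independent bounded variables of mean zero. By Hoeffding's and Hölder's inequalities, $\mathbb E|\Psi|^l\le(C_1l/n)^{(t+1)l/2}$. The $l$th term of the sum is thus at most

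$$\big(C_2\,M\,l^{(t-1)/2}\,n^{-(t+1)/2}\big)^l.$$

For small $\varepsilon$, the base tends to zero uniformly in $l\le D$, because $\beta<\beta_{t+1}(\delta)$. ■

## X. THE SINGLE-CLASS CASE

In this section we prove Theorem 3. For a disguise, let $b=b_\omega(z)\in[-1,1]$ be the mean type of label $z$ in scenario $\omega$. Expectations involving $b$ are over uniform $\omega$ and $z\sim\pi$.

An algorithm that knew the scenario would have error $\mathbb E(1-|b|)/2$. The first lemma shows that a user's own rankings nearly make up for not knowing it.

**Lemma 9:** For every $\eta>0$, a disguise of cost at most $\rho$, at any order, has risk at most

$$(1+2\eta)\,\mathbb E\frac{1-|b|}2+\Big(1+\frac1\eta\Big)\frac{2\ln\rho}{\theta^2m}.$$

*Proof:* In each scenario, the probability of $(\zeta,y)$ is at most $\pi(\zeta)\max_\omega\kappa_t(y,p^\omega_\zeta)$. These bounds sum to at most $\rho$. Hence the mutual information between $\omega$ and $(\zeta,y)$ is at most $\ln\rho$. By the chain rule, some $y_j$ carries at most $(\ln\rho)/m$ information about $\omega$, given $\zeta_j$ and the first $j-1$ pairs $(\zeta_l,y_l)$.

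Let $\hat b(z)$ be the posterior mean of $b_\omega(z)$ given those $j-1$ pairs. Pinsker's inequality gives

$$\mathbb E(b-\hat b)^2\le\frac{2\ln\rho}{\theta^2m}.$$

Predict $a=\operatorname{sign}\hat b(\zeta_0)$, breaking ties arbitrarily. The conditional error is $(1-|b|)/2+|b|\,1[ab<0]$. When $ab<0$ we have $|b|\le|b-\hat b|$. It remains to use

$$|b|\le\eta(1-|b|)+(1+1/\eta)b^2,$$

which follows by comparing $|b|$ with $\eta/(1+\eta)$. ■

Let $P_\theta^j$ be the distribution of $j$ independent signs of mean $\theta$. Let $c_t(j)$ be the least $c$ such that $P_\theta^j\le cW$ for some $t$-wise uniform distribution $W$ on $\{\pm1\}^j$.

**Lemma 10:** As $j\to\infty$, we have $c_{2k}(j)\le(1+o(1))(\theta^2j)^k/k!$. Also $c_{2k+1}(j)\le2c_{2k}(j)$.

*Proof:* For the second claim, average $W$ with its reflection through the origin.

For the first, let $S$ be the sum of the signs divided by $\sqrt j$. A permutation-invariant measure is a $2k$-wise uniform distribution if its moments of $S$ of orders $0,\dots,2k$ agree with those of the uniform distribution. Indeed, the elementary symmetric polynomial of degree $l$ in the signs is a polynomial of degree $l$ in $S$.

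Fix $\eta\in(0,1)$ and put $w=(1-\eta)k!/(\theta^2j)^k$. We seek a nonnegative invariant measure whose moments are those of the uniform distribution minus those of $wP_\theta^j$. As $j\to\infty$, these target moments converge to the standard Gaussian moments, except that the moment of order $2k$ is smaller by $(1-\eta)k!$.

The $k$-point Gauss–Hermite quadrature measure matches the Gaussian moments through order $2k-1$. It gives zero to the square of the monic Hermite polynomial of degree $k$, whose Gaussian mean is $k!$. Its moment of order $2k$ is therefore smaller by $k!$. The limiting target is thus the moment vector of $(1-\eta)$ times this measure plus $\eta$ times the Gaussian.

That mixture gives a positive integral to every nonzero nonnegative polynomial. By the separation theorem, its moment vector is interior to the convex cone generated by the vectors $(1,v,\dots,v^{2k})$, $v\in\mathbb R$. It is therefore interior to a simplex whose vertices are finite nonnegative combinations of such vectors.

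Move the finitely many points $v$ involved to the nearest possible values of $S$. The simplex moves by $o(1)$, so for large $j$ it contains the target vector. This gives the required measure. Adding $wP_\theta^j$ to it shows that $c_{2k}(j)\le1/w$. ■

*Proof of Theorem 3:* *Lower bounds.* Use one scenario and two labels. Items with the first label have type $+1$. Items with the second label, of frequency $\lambda$, have a uniform type. The risk is $\lambda/2$.

Suppose that $j$ positions of $\zeta$ have the second label. Multiplying their types by the reported signs turns (3) into the problem that defines $c_t(j)$, scaled by the probability of $y$. The cost is therefore $\mathbb E\,c_t(J)$, where $J\sim\operatorname{Bin}(m,\lambda)$.

For fixed $\eta>0$, Lemma 10 gives $c_{2k}(j)\le O(1)+(1+\eta)\theta^{2k}\binom jk$ for all $j$. At order $2k$ the cost is thus at most

$$O(1)+(1+\eta)\frac{(\theta^2m\lambda)^k}{k!}.$$

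With $\lambda=\min\{1,(1-2\eta)d/m\}$, this is at most $\rho$ for large $\rho$. At order $2k+1$, replace $d$ by $2^{-1/k}d$. At order $m$ we have $c_m(j)=(1+\theta)^j$, so the cost is $(1+\theta\lambda)^m$. We then take $\lambda=\min\{1,\ln\rho/(\theta m)\}$.

*Upper bound at order $2k$.* A random guess has error $1/2$, so we may assume $m\ge d$ and $m\ge2k$. Fix a scenario and a cell, and let $P=p_\zeta$. Suppose that $\bar Q=\mathbb E_PQ(y\mid\cdot)$ is positive. With $b_j=b_\omega(\zeta_j)$, we have

$$\mathcal L(\sigma):=\frac{Q(y\mid\sigma)}{\bar Q}=\prod_j(1+\phi_j),\qquad\phi_j=\frac{\theta y_j(\sigma_j-b_j)}{1+\theta y_jb_j}.$$

The $\phi_j$ are independent under $P$ and have mean zero. Put $F=\sum_{|S|\le k}\prod_{j\in S}\phi_j$, so that $\mathbb E_P[\mathcal LF]=\mathbb E_PF^2$.

Each term of $F^2$ involves at most $2k$ coordinates. Any solution of (3) therefore satisfies

$$\nu\,\mathbb E_PF^2=\int F^2\,d\mu\ge\bar Q\,\mathbb E_P[\mathcal LF^2]\ge\bar Q\,(\mathbb E_PF^2)^2.$$

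It follows that $\kappa_{2k}(y,P)\ge\bar Q\sum_{|S|=k}\prod_{j\in S}\mathbb E_P\phi_j^2$.

Now sum over $y$ and average over $\zeta$. Under the weights $\pi(\zeta)\bar Q$, the pairs $(\zeta_j,y_j)$ are independent. Given $\zeta_j$ with $|b_j|<1$, the mean of $\mathbb E_P\phi_j^2$ is

$$\frac{\theta^2(1-b_j^2)}{1-\theta^2b_j^2}\ge\theta^2(1-|b_j|).$$

The same lower bound is trivial when $|b_j|=1$. Every scenario thus satisfies

$$\rho\ge\binom mk\big(\theta^2\,\mathbb E_z(1-|b_\omega(z)|)\big)^k.$$

Hence $\mathbb E(1-|b|)\le d/(m-k+1)$. Since $\ln\rho=o(d)$ and $m\ge d\to\infty$, Lemma 9 gives the claim.

*Upper bound at order $m$.* Here $\kappa_m(y,P)$ is the maximum of $Q(y\mid\cdot)$ on the support of $P$. If the labels with $|b_\omega|<1$ have frequency $\lambda$, then $(1+\theta\lambda)^m\le\rho$. So $\lambda\le2\ln\rho/(\theta m)$, and Lemma 9 with $\eta=1$ gives the bound $7\ln\rho/(\theta^2m)$. ■

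## XI. THE CASE OF FEW FAKE PROFILES

*Proof of Theorem 4:* We already know that $V_2\ge V_m$. Take a disguise whose cost at order 2 is at most $1+\varepsilon$, and put $\nu(y,\zeta)=\max_\omega\kappa_2(y,p^\omega_\zeta)$. Fix one of its scenarios $p$. The measures $\mu_{y,\zeta}$ of (3) then satisfy

$$\sum_y\mathbb E_\zeta\|\mu_{y,\zeta}-Q_yp_\zeta\|\le\varepsilon.$$

For a class $c$ and a ranking value $v$, define

$$h_{c,v}(z,\tau)=P_c(v\mid\tau)-\sum_{\tau'\in\Sigma}p(\tau'\mid z)P_c(v\mid\tau').$$

The function $1[y_1=y_2=v]\,h_{c,v}(\zeta_1,\sigma_1)\,h_{c,v}(\zeta_2,\sigma_2)$ is bounded by 1 in absolute value, and it integrates to zero against each $\mu_{y,\zeta}$. Its mean for a genuine user is therefore at most $\varepsilon$. By (1), that mean equals

$$\sum_{c'}w_{c'}\Big(\mathbb E\big[P_{c'}(v\mid\sigma_1)\,h_{c,v}(\zeta_1,\sigma_1)\big]\Big)^2\ge w_c\big(\mathbb E\,h_{c,v}^2\big)^2.$$

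Thus $\mathbb E|h_{c,v}|=O(\varepsilon^{1/4})$. Replacing the factors in (1) by their conditional means, one at a time, gives

$$\sum_y\mathbb E\,\big|Q(y\mid\sigma)-\mathbb E_{p_\zeta}Q(y\mid\cdot)\big|=O(\varepsilon^{1/4}).$$

Since $\nu(y,\zeta)\ge\mathbb E_{p_\zeta}Q(y\mid\cdot)$, the choice $\mu=\nu(y,\zeta)p_\zeta$ shows that $\operatorname{Def}_m(p)=O(\varepsilon^{1/4})$.

Given $\eta>0$, apply Lemma 7 with $t=m$ and mass bound $1+\eta$. For small $\varepsilon$ it gives $V_2(1+\varepsilon)\le V_m(1+2\eta)+\eta/2$. ■

## XII. CONCLUSIONS

We gave an algorithm and a lower bound for collaborative filtering in every finite ranking model with uniformly chosen items. Under Hypothesis 1 they match, apart from boundary exponents and countably many values of $\rho$. The number of users and the running time then enter only through the integer $t$, and nothing is lost by restricting attention to item clusters and tables.

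Several questions remain open. We did not determine the loss at the boundaries $\beta=\beta_t(\delta)$, or when $N/I$ stays bounded. We did not treat the case where $m$ grows with $I$, as it does in the balanced and many-item cases of [1]. It would also be useful to reduce the constants in Theorem 1, and to derive Theorem 2(b) from the hardness of noisy parity equations alone.
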